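# Skew by Chance: A Sharp Cube-Root Law for Random Exploration in Minoria Mining

Claude

*Autonomous unpublished manuscript*

## Abstract

Minoria mining looks for hidden minority groups by searching for directions along which a dataset has large Pearson median skewness. In high dimensions, part of this search consists of drawing directions at random. We ask how skewed a uniformly random direction can be when the dataset is as favorable as possible.

Let $P(r,\gamma)$ be the supremum, over datasets of effective rank at least $r$, of the probability that the projected mean exceeds the median by at least $\gamma$ standard deviations. For whitened data, the effective rank is the dimension. We prove that, as $\gamma\to0$ with $\gamma^3r$ bounded away from zero,
$$P(r,\gamma)=\bar\Phi\Big((1+o(1))\,(2/\pi)^{1/4}\sqrt{\gamma^3r}\Big),$$
where $\bar\Phi$ is the standard normal tail. The largest expected absolute skew has order $r^{-1/3}$, rather than the central-limit order $r^{-1/2}$. The law is attained by a symmetric majority together with one small minority cluster. For every fixed $\gamma\in(0,1)$, we also determine the exact exponential rate of $P(r,\gamma)$ as $r\to\infty$, by a variational formula.

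## 1 Introduction

A dataset may under-represent a group that none of its attributes names. Dehghankar and Asudeh [1] call such a group a *Minoria* when models also perform poorly on it. They look for these groups in the tails of highly skewed linear projections. Their exact algorithm is practical only in low dimensions, so they also propose an exploration-and-exploitation (E&E) heuristic, whose exploration steps draw random directions. They observe that it converges slowly in high dimensions. The following example shows what one would like to know about these steps.

> **Example 1.** An auditor whitens a table with $d$ features and evaluates the skew of $N$ random directions. How large can the best value be? How large must $N$ be before a prescribed skew has a fair chance of appearing? The auditor wants answers that hold whatever the table contains.

In any single direction, the mean and the median can be almost one standard deviation apart [2]. Two natural arguments suggest that a random direction reduces this gap to $d^{-1/2}$. A random unit vector has inner product about $d^{-1/2}$ with any fixed skewed direction. Also, the mean and the median of $d$ independent Gaussian values differ by about $d^{-1/2}$. We show that the correct universal order is $d^{-1/3}$, and we find the exact tail on that scale.

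### 1.1 Technical Contributions

To see where the cube root comes from, take a whitened dataset with a symmetric majority and a minority cluster of relative size $m$. The cluster can lie at distance about $m^{-1/2}$ from the mean, so a random projection places it at distance about $(md)^{-1/2}$. It then pulls the median toward itself. The median can move neither past the cluster nor by more than about $m$. These two limits agree when $m\approx d^{-1/3}$.

Our main task is to show that no dataset does better, even in the constant. We split the records by their distance from the mean. The Brascamp–Lieb inequality shows that the distant records resist a shift of the median with an almost deterministic force. Gaussian isoperimetry shows that the nearby records overcome this force no more often than a single cluster does.

**Summary of contributions.** All results concern uniformly random directions. They hold for any number of records, with no distributional assumption.

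- We prove $P(r,\gamma)\le2e^{-\gamma^3r/36}$ for all $r\ge1$ and $0<\gamma<1$ (§4).
- We prove the sharp law stated in the abstract, for $\gamma\to0$ and $\gamma^3r$ bounded away from zero (§5). It determines the best skew that $N$ exploration steps can reach when $N\to\infty$ and $\log N=o(r)$.
- For fixed $\gamma\in(0,1)$, we identify $\lim_{r\to\infty}r^{-1}\log P(r,\gamma)$ (§6).

Known results on random projections give, for whitened data, a tail exponent of order $\gamma^4d$ and an expected absolute skew of $O((\log d/d)^{1/3})$. We compare with them in §7.

## 2 Preliminaries

**Notations.** We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\rho=1/\sqrt{2\pi}$. Relative entropy is denoted by $\mathrm{KL}$, and logarithms are natural. We put $\chi_b(y)=1$ if $y\ge b$ and $\chi_b(y)=-1$ otherwise.

**Data model.** A dataset $\mathcal D$ consists of records $t_1,\dots,t_n\in\mathbb R^d$, not all equal, with repetitions allowed. Let $q_i=t_i-\mu(\mathcal D)$ be the centered records, and let $\Sigma=\frac1n\sum_iq_iq_i^\top$. The *effective rank* is
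$$r(\mathcal D)=\operatorname{tr}\Sigma/\|\Sigma\|,$$
where $\|\Sigma\|$ is the largest eigenvalue. The dataset is *isotropic* if $\Sigma$ is a multiple of the identity, as it is after whitening. In that case $r(\mathcal D)=d$.

### 2.1 Problem Definition

For a unit vector $f$, let $\mathcal D_f$ be the list of values $t_i^\top f$. As in [1],
$$\operatorname{skew}(\mathcal D_f)=\frac{3\,(\text{mean}-\text{median})}{\text{standard deviation}}\in[-3,3].$$
For even $n$, the median may be any fixed convex combination of the two middle values. The denominator vanishes only on a null set of directions, which we ignore.

> **Problem 1 (Random exploration).** For $r\ge1$ and $0<\gamma<1$, determine
> $$P(r,\gamma)=\sup_{\mathcal D:\ r(\mathcal D)\ge r}\ \Pr_f\big[\operatorname{skew}(\mathcal D_f)\ge3\gamma\big],$$
> where $f$ is uniform on the unit sphere and the supremum ranges over all $n$ and $d$.

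Minoria mining also applies a loss test to each direction. That test only discards directions, so our upper bounds remain valid with it.

### 2.2 Tools

Let $g$ be a standard Gaussian vector. We use three published results.

- **Brascamp–Lieb inequality [3, 4].** Suppose unit vectors $\theta_i$ and weights $c_i>0$ satisfy $\sum_ic_i\theta_i\theta_i^\top=\mathrm{Id}$. Then, for measurable $h_i\ge0$,
$$\mathbb E\prod_ih_i(\theta_i^\top g)^{c_i}\le\prod_i\big(\mathbb E\,h_i(\theta_i^\top g)\big)^{c_i}.$$
- **Gaussian isoperimetry and concentration [5, 6, 7].** If $\Pr[g\in A]=\Phi(\alpha)$ and $w>0$, then $\Pr[\operatorname{dist}(g,A)<w]\ge\Phi(\alpha+w)$. An $L$-Lipschitz function of $g$ exceeds its mean by $x>0$ with probability at most $e^{-x^2/(2L^2)}$.
- **Hoeffding's lemma [7].** If $|X|\le1$, then $\log\mathbb Ee^{uX}\le u\,\mathbb EX+u^2/2$.

We also use two elementary inequalities, valid for $0\le x\le y$:
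$$\bar\Phi(y)\le\bar\Phi(x)\,e^{-(y^2-x^2)/2},\tag{1}$$
$$\Phi(x)-\tfrac12\ge\frac{\rho x}{\sqrt{1+x^2}}.\tag{2}$$
The first holds because $\bar\Phi(x)e^{x^2/2}=\rho\int_0^\infty e^{-xt-t^2/2}\,dt$ is decreasing. For the second, the derivative of the difference of the two sides has the sign of $3\log(1+x^2)-x^2$. The difference therefore rises from $0$ and then falls to $\frac12-\rho>0$.

## 3 Geometric Interpretation

We first replace the random direction by a Gaussian vector. We then show that directions with a large median are far from their own negatives.

### 3.1 Gaussian Transformation

Fix a dataset with $r(\mathcal D)\ge r$, and scale it so that $\operatorname{tr}\Sigma=1$. Then $\Sigma\preceq\mathrm{Id}/r$. Generate the direction as $f=-g/|g|$, and put
$$Y_i=q_i^\top g,\qquad R_i=|q_i|,\qquad\sigma^2=\frac1n\sum_iY_i^2=g^\top\Sigma g.$$
Thus $Y_i\sim\mathcal N(0,R_i^2)$, $\sum_iY_i=0$, and $\frac1n\sum_iR_i^2=1$. The skew equals $3/\sigma$ times a median of the $Y_i$, which gives the following property.

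**Property 1.** *If $\operatorname{skew}(\mathcal D_f)\ge3\gamma$, then at least half of the $Y_i$ are at least $\gamma\sigma$. If more than half of them are at least $\gamma\sigma$, then $\operatorname{skew}(\mathcal D_f)\ge3\gamma$.*

The $Y_i$ may be strongly dependent. The next lemma serves as a substitute for independence.

**Lemma 1.** *Let $B$ be a set of indices with $R_i>0$. For measurable $h_i\ge0$,*
$$\mathbb E\prod_{i\in B}h_i(Y_i)^{rR_i^2/n}\le\prod_{i\in B}\big(\mathbb E\,h_i(Y_i)\big)^{rR_i^2/n}.$$
*In particular, for bounded measurable $\psi$,*
$$\log\mathbb E\exp\Big(\frac rn\sum_{i\in B}\psi(Y_i)\Big)\le\frac rn\sum_{i\in B}R_i^2\log\mathbb E\,e^{\psi(Y_i)/R_i^2}.$$

*Proof.* Take $\theta_i=q_i/R_i$ and $c_i=rR_i^2/n$. Then $\sum_{i\in B}c_i\theta_i\theta_i^\top\preceq r\Sigma\preceq\mathrm{Id}$. Complete this sum to $\mathrm{Id}$ with further rank-one terms, assign them the constant function $1$, and apply Brascamp–Lieb. For the second claim, take $h_i=e^{\psi/R_i^2}$. ∎

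For $b,\lambda>0$ and $R_i>0$, Hoeffding's lemma and (2) give
$$R_i^2\log\mathbb E\,e^{\lambda\chi_b(Y_i)/R_i^2}\le-\frac{2\rho\lambda b}{\sqrt{R_i^2+b^2}}+\frac{\lambda^2}{2R_i^2}.\tag{3}$$

**Lemma 2.** *For $0<x<1$,*
$$\Pr[\sigma^2\le1-x]\le e^{-rx^2/4}\qquad\text{and}\qquad\Pr[\sigma\le x]\le(\sqrt e\,x)^r.$$
*For $x>0$, $\Pr[\sigma\ge1+x]\le e^{-rx^2/2}$.*

*Proof.* The eigenvalues $\lambda_k$ of $\Sigma$ lie in $[0,1/r]$ and sum to $1$. By concavity of the logarithm, for $u\ge0$,
$$\mathbb Ee^{-u\sigma^2}=\prod_k(1+2u\lambda_k)^{-1/2}\le(1+2u/r)^{-r/2}.$$
For $0<y<1$, Markov's inequality with $1+2u/r=1/y$ gives $\Pr[\sigma^2\le y]\le(ye^{1-y})^{r/2}$. This implies the first two bounds. The third holds because $\sigma$ is an $r^{-1/2}$-Lipschitz function of $g$ with mean at most $1$. ∎

### 3.2 Vote Regions

Think of record $i$ as voting $\chi_b(Y_i)$ on whether the median is at least $b$. For a set $C$ of records, define
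$$S_b^C=\frac1n\sum_{i\in C}\chi_b(Y_i).$$
We write $S_b$ when $C$ contains all records. By Property 1 and Lemma 2, for $0<x<1$ and $0<b\le\gamma\sqrt{1-x}$,
$$\Pr[\operatorname{skew}(\mathcal D_f)\ge3\gamma]\le\Pr[S_b\ge0]+e^{-rx^2/4}.\tag{4}$$

The region where a set of records wins by a given margin can have a complicated shape. Nevertheless, its measure is at most that of an explicit halfspace.

**Lemma 3.** *For every set $C$ of records and all $b,T>0$,*
$$\Pr[S_b^C\ge T]\le\bar\Phi\big(b\sqrt{Tr}\big).$$

*Proof.* Let $A=\{g:S_b^C\ge T\}$, and take $g,g'\in A$. Add the two vote totals. A record contributes positively only if it votes $+1$ both times, so at least $Tn$ records do so. For these records, $q_i^\top(g+g')\ge2b$. Hence
$$4b^2T\le(g+g')^\top\Sigma\,(g+g')\le|g+g'|^2/r.$$
Thus $A$ and $-A$ are at distance at least $2w$, where $w=b\sqrt{Tr}$.

We may assume $A$ has positive measure, say $\Phi(\alpha)$. The set $-A$ has the same measure and misses the open $2w$-neighborhood of $A$. Isoperimetry gives $\Phi(\alpha+2w)\le1-\Phi(\alpha)=\Phi(-\alpha)$. Therefore $\alpha\le-w$. ∎

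## 4 The Warm-up Bound

This section gives a bound with no asymptotic restrictions. We start with an estimate that uses only the distances of the records from their mean. For $a>0$, let
$$\delta(a)=\frac1n\sum_i\Big(\Phi(a/R_i)-\frac12\Big),$$
where $\Phi(a/0)=1$. By (2) and the convexity of $v\mapsto(v+a^2)^{-1/2}$,
$$\delta(a)\ge\frac{\rho a}{\sqrt{1+a^2}}.\tag{5}$$

**Lemma 4.** *For $0<a<b$, $\ \Pr[S_b\ge0]\le\exp\big(-r\,\delta(a)\,(b^2-a^2)/2\big)$.*

*Proof.* Let $\lambda=(b^2-a^2)/2$ and $\psi=\lambda\mathbf 1_{[b,\infty)}$. For $R_i>0$, put $u=\lambda/R_i^2$. Using $e^u-1\le ue^u$ and then (1),
$$R_i^2\log\mathbb Ee^{\psi(Y_i)/R_i^2}\le R_i^2\,\bar\Phi(b/R_i)\,ue^u\le\lambda\,\bar\Phi(a/R_i).$$
Records with $R_i=0$ have $\psi(Y_i)=0$. Lemma 1 therefore gives
$$\log\mathbb E\exp\Big(\frac rn\sum_i\psi(Y_i)\Big)\le r\lambda\Big(\frac12-\delta(a)\Big).$$
When $S_b\ge0$, the exponent on the left is at least $r\lambda/2$. Markov's inequality completes the proof. ∎

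> **Theorem 5.** *Let $r(\mathcal D)\ge r\ge1$ and $0<\gamma<1$. Put $H=\frac1n\sum_i\operatorname{tr}\Sigma/|q_i|^2\in[1,\infty]$. Then*
> $$\Pr_f[\operatorname{skew}(\mathcal D_f)\ge3\gamma]\le2\exp\Big(-\frac r{36}\max\Big\{\gamma^3,\frac{\gamma^2}H\Big\}\Big).$$
> *In particular, $P(r,\gamma)\le2e^{-\gamma^3r/36}$.*

*Proof.* Use (4) with $x=1/3$ and $b^2=2\gamma^2/3$. Its last term is $e^{-r/36}$, so it suffices to bound $\Pr[S_b\ge0]$ in two ways.

First, apply Lemma 4 and (5) with $a^2=b^2/3$. The exponent obtained is at least $\frac29\rho\sqrt{2/11}\,\gamma^3r$, which exceeds $\gamma^3r/36$.

Second, suppose $H<\infty$. Lemma 1, (3) and the convexity used in (5) give
$$\log\Pr[S_b\ge0]\le r\Big(-\frac{2\rho\lambda b}{\sqrt{1+b^2}}+\frac{\lambda^2H}2\Big).$$
The best $\lambda$ makes the right side equal to $-rb^2/(\pi(1+b^2)H)$. This is at most $-2\gamma^2r/(5\pi H)\le-\gamma^2r/(36H)$. ∎

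When $H$ is bounded, the typical skew is $O(r^{-1/2})$. A larger order requires records that are unusually close to the mean.

## 5 The Cube-Root Law

> **Theorem 6.** *For every $\varepsilon\in(0,1)$ and $c>0$ there is $\gamma_0>0$ with the following property. If $0<\gamma\le\gamma_0$ and $\gamma^3r\ge c$, then*
> $$\bar\Phi\big((1+\varepsilon)z\big)\le P(r,\gamma)\le\bar\Phi\big((1-\varepsilon)z\big),\qquad z=(2/\pi)^{1/4}\sqrt{\gamma^3r}.$$
> *The lower bound is achieved by an isotropic dataset in dimension $\lceil r\rceil$ with $O(r)$ records.*

In particular, for every fixed $t>0$,
$$\lim_{r\to\infty}P(r,t\,r^{-1/3})=\bar\Phi\big((2/\pi)^{1/4}t^{3/2}\big).$$
Throughout the proof, note that $z^2=2\rho\gamma^3r$ and that $z\ge z_0:=\sqrt{2\rho c}$.

### 5.1 The Upper Bound

Choose $\eta\in(0,1/2)$ with $(1-\eta)^{13/4}\ge1-\varepsilon/2$, and let $b=(1-\eta)\gamma$. Let $K\ge\eta^{-1/2}$ be a constant to be fixed later. Split the records into the *core* $C=\{i:R_i<Kb\}$ and the *bulk* $B$, which contains the rest.

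**A large core.** Suppose $|C|\ge\eta n$. Then $\delta(b/2)\ge\eta\,\big(\Phi(1/(2K))-\frac12\big)$. Lemma 4 with $a=b/2$ gives
$$\Pr[S_b\ge0]\le e^{-c_1z^2/\gamma},$$
where $c_1>0$ depends only on $\eta$ and $K$.

**A small core.** Suppose $|C|<\eta n$, and set $T=2\rho b(1-\eta)^{7/2}$. If $S_b\ge0$, then $S_b^C\ge T$ or $S_b^B\ge-T$. By Lemma 3,
$$\Pr[S_b^C\ge T]\le\bar\Phi\big((1-\eta)^{13/4}z\big)\le\bar\Phi\big((1-\varepsilon/2)z\big).$$

For the bulk, take $\lambda=2\rho\eta Kb^2$. Since $b/R_i\le1/K\le\sqrt\eta$ for $i\in B$, the right side of (3) is at most
$$-\frac{2\rho\lambda b}{R_i}\Big(1-\frac\eta2\Big)+\frac{2\rho\lambda b}{R_i}\cdot\frac\eta2=-\frac{2\rho\lambda b\,(1-\eta)}{R_i}.$$
Hölder's inequality gives
$$1-\eta\le\frac{|B|}n\le\Big(\frac1n\sum_{i\in B}\frac1{R_i}\Big)^{2/3}\Big(\frac1n\sum_{i\in B}R_i^2\Big)^{1/3},$$
so $\frac1n\sum_{i\in B}1/R_i\ge(1-\eta)^{3/2}$. Lemma 1 now yields
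$$\log\mathbb Ee^{r\lambda S_b^B}\le-2\rho r\lambda b(1-\eta)^{5/2}.$$
By Markov's inequality,
$$\Pr[S_b^B\ge-T]\le\exp\big(-2\rho r\lambda b\,\eta(1-\eta)^{5/2}\big)=e^{-c_2Kz^2},$$
where $c_2=2\rho\eta^2(1-\eta)^{11/2}$ does not depend on $K$.

**Combining the cases.** Apply (4) with $x=\eta$. In both cases, the probability of skew at least $3\gamma$ is at most
$$\bar\Phi\big((1-\varepsilon/2)z\big)+e^{-c_2Kz^2}+e^{-c_1z^2/\gamma}+e^{-\eta^2z^2/(8\rho\gamma^3)}.\tag{6}$$
There is a constant $M=M(\varepsilon,z_0)$ such that, for all $z\ge z_0$,
$$3e^{-Mz^2}\le\frac{\varepsilon z}2\,\rho e^{-z^2/2}\le\bar\Phi\big((1-\varepsilon)z\big)-\bar\Phi\big((1-\varepsilon/2)z\big).$$
First choose $K$ so that $c_2K\ge M$. Then choose $\gamma_0$ so that each of the last two terms of (6) is at most $e^{-Mz^2}$. This proves the upper bound. ∎

### 5.2 A Matching Dataset

Fix a small $\eta>0$. In this subsection, asymptotic notation refers to $\gamma\to0$, uniformly over $r\ge c/\gamma^3$. Put
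$$d=\lceil r\rceil,\qquad k=\lceil4\rho(1+3\eta)\gamma d\rceil,\qquad n=2(d-1)+k,\qquad m=k/n.$$
Since $\gamma d\to\infty$, we have $m=(1+o(1))\,2\rho(1+3\eta)\gamma$.

Let $e_0,\dots,e_{d-1}$ be an orthonormal basis, and let $g_0,\dots,g_{d-1}$ be the coordinates of $g$. Set $\alpha=\sqrt{n/(2d)}=1+o(1)$. The dataset has two parts:

- The *majority* consists of the $2(d-1)$ records $-\sqrt{\frac m{(1-m)d}}\;e_0\pm\alpha e_j$, for $1\le j\le d-1$.
- The *minority* consists of $k$ copies of $\sqrt{\frac{1-m}{md}}\;e_0$.

The mean is $0$ and the covariance is $\mathrm{Id}/d$.

Let $b=(1+\eta)\gamma$ and $w=b\sqrt{md/(1-m)}$, so that
$$w^2=(1+o(1))(1+\eta)^2(1+3\eta)\,z^2.$$
Let $L$ count the indices $j\ge1$ with $\alpha|g_j|<(1+2\eta)\gamma$. Consider the two independent events
$$A_1=\{w\le g_0\le w/\sqrt\gamma\},\qquad A_2=\Big\{L<\frac k2\ \text{ and }\ \sum_{j\ge1}g_j^2\le(1+\eta)d\Big\}.$$

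The variable $L$ is binomial with mean at most $(1+o(1))\,2\rho(1+2\eta)\gamma d$, while $k/2\ge2\rho(1+3\eta)\gamma d\to\infty$. Chebyshev's inequality, applied to $L$ and to the sum of squares, gives $\Pr[A_2]=1-o(1)$. Since $w$ is bounded away from zero, (1) gives $\Pr[A_1]=(1-o(1))\bar\Phi(w)$.

Suppose both events occur and $\gamma$ is small. Every minority record has $Y_i\ge b$. The $e_0$ coordinate shifts the majority values by only $O(\gamma^{3/2})$. Hence each index $j$ not counted by $L$ supplies one majority record with $Y_i\ge b$. The number of records with $Y_i\ge b$ is therefore at least
$$k+(d-1)-L>n/2.$$
Moreover, $\sigma^2=|g|^2/d\le1+\eta+O(\gamma^2)\le(1+\eta)^2$, so $b\ge\gamma\sigma$. By Property 1, the skew is at least $3\gamma$.

The probability of this outcome is $(1-o(1))\bar\Phi(w)$. By (1), it eventually exceeds $\bar\Phi((1+\eta)w)$. Choosing $\eta$ small enough that $(1+\eta)w\le(1+\varepsilon)z$ completes the proof of Theorem 6. ∎

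### 5.3 Exploration Cost

We can now answer the questions in Example 1.

**Corollary 7.**

*(a) The supremum of $\mathbb E_f|\operatorname{skew}(\mathcal D_f)|$ over datasets with $r(\mathcal D)\ge r$ is $\Theta(r^{-1/3})$ as $r\to\infty$.*

*(b) Let $N\to\infty$ with $\log N=o(r)$, fix $\varepsilon\in(0,1)$, and put $\gamma_N=(\sqrt{2\pi}\,\log N/r)^{1/3}$. For any datasets with $r(\mathcal D)\ge r$, the best of $N$ independent uniform directions has skew below $3(1+\varepsilon)\gamma_N$ with probability tending to $1$. For suitable isotropic datasets in dimension $\lceil r\rceil$, it has skew at least $3(1-\varepsilon)\gamma_N$ with probability tending to $1$.*

*Proof.* For the upper bound in (a), integrate Theorem 5. Negative skew is covered by replacing $f$ with $-f$, since the theorem holds for every median convention. For the lower bound, use Theorem 6 with $\gamma=r^{-1/3}$.

For (b), Theorem 6 gives $P(r,\kappa\gamma_N)=N^{-\kappa^3+o(1)}$ for each fixed $\kappa>0$. Use a union bound for $\kappa=1+\varepsilon$. For $\kappa=1-\varepsilon$, use the dataset of §5.2 and the independence of the draws. ∎

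## 6 Generalization to Constant Skew

When $\gamma$ is fixed, the probability is exponentially small in $r$. Its rate is the least entropy cost of deforming a mixture of centered Gaussians into a skewed distribution.

> **Definition 1 (Profile).** A *profile* is a finite list of pairs $(R_j,\omega_j)$, $1\le j\le J$. Each $\omega_j$ is a probability measure on $\mathbb R$, each $R_j$ is positive, and $\frac1J\sum_jR_j^2=1$. Its *cost* is
> $$\frac1J\sum_jR_j^2\;\mathrm{KL}\big(\omega_j\,\|\,\mathcal N(0,R_j^2)\big).$$
> Let $\bar\omega=\frac1J\sum_j\omega_j$, and let $s$ be its standard deviation. A profile of finite cost is *$\gamma$-skewed* if $\bar\omega$ has mean $0$ and $\bar\omega([\gamma s,\infty))\ge\frac12$. Let $I(\gamma)$ be the infimum of the costs of $\gamma$-skewed profiles.

> **Theorem 8.** *For every fixed $\gamma\in(0,1)$,*
> $$\lim_{r\to\infty}\frac1r\log P(r,\gamma)=-I(\gamma).$$
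> *The limit is unchanged if only isotropic datasets are allowed. Moreover, $I(\gamma)\sim\gamma^3/\sqrt{2\pi}$ as $\gamma\to0$.*

The last statement follows from the first and Theorem 6. We prove the first after establishing some properties of $I$.

### 6.1 The Rate Function

Finite cost forces each $\omega_j$ to have a density and a finite variance. Let $\mathsf h$ denote differential entropy. The cost of a $\gamma$-skewed profile equals
$$\frac{s^2}2+\frac1J\sum_jR_j^2\Big(\log\big(R_j\sqrt{2\pi}\big)-\mathsf h(\omega_j)\Big).\tag{7}$$

**Lemma 9.** *The function $I$ is finite, nondecreasing and continuous on $[0,1)$. For $0<\gamma<1$,*
$$\frac12\log\frac1{8(1-\gamma)}\le I(\gamma)\le\frac12\log\frac1{1-\gamma^2}.$$

*Proof.* Monotonicity is immediate, and the single pair $(1,\mathcal N(0,1))$ shows that $I(0)=0$. Given a $\gamma$-skewed profile, choose $y_0\ge\gamma s$ with $\bar\omega([y_0,\infty))=\frac12$. Write $\chi=\chi_{y_0}$.

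*Continuity.* For $0<\eta<1$, push every $\omega_j$ forward by the map $y\mapsto(1-\eta)y+\eta s\chi(y)$. The new mixture has mean $0$. Its standard deviation is at most $s$, by the triangle inequality in $L^2$. Half of its mass lies at or above $(\gamma+\eta(1-\gamma))s$. The map is injective with slope $1-\eta$, so it lowers each entropy by $\log\frac1{1-\eta}$. By (7), for $0\le\gamma<\gamma'<1$,
$$I(\gamma')\le I(\gamma)+\log\frac{1-\gamma}{1-\gamma'}.$$
This proves finiteness and continuity.

*Lower bound.* Let $v_j=\int(y-s\chi(y))^2\,d\omega_j$. Since $\bar\omega$ has mean $0$, we have $\int y\chi\,d\bar\omega\ge y_0\ge\gamma s$. Hence $\frac1J\sum_jv_j\le2s^2(1-\gamma)$. Conditioning on $\chi$, and using that Gaussians maximize entropy for a given second moment, gives
$$\mathsf h(\omega_j)\le\log2+\tfrac12\log(2\pi ev_j).$$
By (7) and the log-sum inequality, the cost is at least
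$$\frac{s^2-1}2-\log s+\frac12\log\frac1{8(1-\gamma)}.$$
The first two terms have a nonnegative sum.

*Upper bound.* Take $J=2$, $R_1^2=u$ and $R_2^2=2-u$. Let $\omega_1$ be uniform on $[\gamma,\gamma+u]$, and let $\omega_2=\mathcal N(-\gamma-u/2,\ 2(1-\gamma^2))$. This profile is $(\gamma/s)$-skewed. As $u\to0$, we have $s\to1$, and (7) tends to $-\frac12\log(1-\gamma^2)$. Continuity finishes the proof. ∎

### 6.2 From Datasets to Profiles

Fix $\eta>0$ and a dataset normalized as in §3.1. For $u>0$, let $A_u$ be the event that $u\le\sigma\le(1+\eta)u$ and at least half of the $Y_i$ are at least $\gamma\sigma$. Suppose $\Pr[A_u]>0$, and let $\omega_i$ be the law of $Y_i$ conditioned on $A_u$.

For $R_i>0$, let $h_i$ be the density of $\omega_i$ with respect to $\mathcal N(0,R_i^2)$. It is bounded by $1/\Pr[A_u]$, and $\mathbb Eh_i(Y_i)=1$. Apply Lemma 1, restrict the expectation to $A_u$, and use Jensen's inequality:
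$$1\ge\mathbb E\prod_{i:R_i>0}h_i(Y_i)^{rR_i^2/n}\ge\Pr[A_u]\,\exp\Big(\frac rn\sum_{i:R_i>0}R_i^2\,\mathrm{KL}\big(\omega_i\,\|\,\mathcal N(0,R_i^2)\big)\Big).\tag{8}$$

The mixture $\frac1n\sum_i\omega_i$ has mean $0$ and standard deviation at most $(1+\eta)u$. It gives mass at least $\frac12$ to $[\gamma u,\infty)$. If every $R_i$ is positive, the pairs $(R_i,\omega_i)$ thus form a $\gamma/(1+\eta)$-skewed profile.

Otherwise, replace each pair having $R_i=0$ by $(\zeta,\mathcal N(0,\zeta^2))$, which costs nothing. Then shrink all radii and measures by a common factor to restore the normalization. This does not increase the cost, and for small $\zeta$ the profile is $\gamma/(1+2\eta)$-skewed. In both cases, (8) gives
$$\Pr[A_u]\le\exp\big(-r\,I(\gamma/(1+2\eta))\big).$$

By Lemma 2, there is $M=M(\gamma)$ such that $\Pr[\sigma\notin[1/M,M]]\le2e^{-rI(\gamma)}$. The number of intervals $[u,(1+\eta)u]$ needed to cover $[1/M,M]$ depends only on $\gamma$ and $\eta$. Property 1 and a union bound give
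$$\limsup_{r\to\infty}\frac1r\log P(r,\gamma)\le-I\big(\gamma/(1+2\eta)\big).$$
Let $\eta\to0$ and use Lemma 9.

### 6.3 From Profiles to Datasets

**A strict majority.** Fix $\eta>0$. By continuity, there are $\gamma'>\gamma$ and a $\gamma'$-skewed profile of cost below $I(\gamma)+\eta$. Put $y_1=\gamma's$.

Since $\bar\omega$ has mean $0$, some $\omega_j$ gives mass less than $1$ to $[y_1,\infty)$. Choose a bounded, compactly supported density that has the same mean as $\omega_j$ and more mass on this half-line. Mix a small amount of it into $\omega_j$. By convexity of relative entropy, the cost stays below $I(\gamma)+\eta$. The new mixture still has mean $0$ and satisfies
$$y_1>\gamma s,\qquad\bar\omega([y_1,\infty))>\tfrac12,\tag{9}$$
where $s$ now denotes its standard deviation.

**The dataset.** Let $a_j$ be the mean of $\omega_j$, and let $V=\frac1J\sum_ja_j^2$. Put $d=\lceil r\rceil$. Choose positive integers $d_j$ with $1+\sum_jd_j=d$ and $d_j/d\to R_j^2/J$. If $V=0$, omit the coordinate $e_0$ and all terms involving it below, and require $\sum_jd_j=d$.

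Identify $\mathbb R^d$ with the orthogonal sum of a line $\mathbb Re_0$ and the zero-sum hyperplanes of the spaces $\mathbb R^{d_j+1}$. Let $e_{jk}$ be the standard basis vectors of the $j$-th space, and let $\bar e_j$ be their average. Group $j$ consists of the records
$$\frac{a_j}{\sqrt{Vd}}\,e_0+\alpha_j\,(e_{jk}-\bar e_j),\qquad1\le k\le d_j+1,$$
where $\alpha_j^2=J(d_j+1)/d\to R_j^2$. Repeat the records evenly within each group so that all groups have the same size. The dataset has mean $0$ and covariance $\mathrm{Id}/d$. Its projections are
$$Y_{jk}=\frac{a_jg_0}{\sqrt{Vd}}+\alpha_j\,(Z_{jk}-\bar Z_j),$$
where $g_0$ and the $Z_{jk}$ are independent standard normals and $\bar Z_j$ is the average over $k$. Call their joint law $\mathbb P$.

**A change of measure.** Let $\mathbb Q$ be the product law under which $g_0\sim\mathcal N(\sqrt{Vd},1)$ and $W_{jk}=a_j+R_jZ_{jk}$ has law $\omega_j$. We can write
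$$Y_{jk}=\frac{\alpha_j}{R_j}W_{jk}+\xi_j,$$
where $\xi_j$ does not depend on $k$ and tends to $0$ in $\mathbb Q$-probability. By the law of large numbers, $\sigma\to s$ in $\mathbb Q$-probability. By the same law and (9), the event $A$ that more than half of the records have $Y_{jk}\ge\gamma\sigma$ satisfies $\mathbb Q(A)\to1$.

The relative entropy is
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac{Vd}2+\sum_j(d_j+1)\Big(\mathrm{KL}\big(\omega_j\|\mathcal N(0,R_j^2)\big)-\frac{a_j^2}{2R_j^2}\Big)=d\,\big(\text{cost}+o(1)\big).$$
Data processing for the indicator of $A$ gives
$$\log\mathbb P(A)\ge-\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2}{\mathbb Q(A)}.$$
By Property 1, $\liminf_{r\to\infty}r^{-1}\log P(r,\gamma)\ge-I(\gamma)-\eta$. Letting $\eta\to0$ completes the proof of Theorem 8. ∎

## 7 Related Work

Minoria mining, its skew objective and the E&E heuristic are due to Dehghankar and Asudeh [1]. They evaluate the heuristic experimentally and do not bound its success probability. Banerjee and Deb [8] study random-projection diagnostics of asymmetry. They use spherical-cap estimates to analyze an alternative with one signal direction.

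Sudakov [9] and Diaconis and Freedman [10] showed that, under mild conditions, most projections of high-dimensional data have nearly the same symmetric distribution. Dasgupta, Hsu and Verma [11] give a version for non-isotropic data. The closest quantitative results concern the Lévy distance from this typical distribution, in the isotropic case. Bobkov [12] bounds the probability that the distance exceeds $\delta$ by a polynomial in $d$ times $e^{-d\delta^4/8}$. Bobkov, Chistyakov and Götze [13] bound its expectation by $O((\log d/d)^{1/3})$. A median of size $\gamma$ forces a Lévy distance of order at least $\gamma$, which gives the consequences quoted in §1.1.

Rates near $d^{-1/2}$ are known when the norms of the records are concentrated [14]. The minority in §5.2 lies far inside the shell occupied by the majority. For skew under no such assumption, we know of no earlier sharp constant, limit law or exact exponent.

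Several ingredients are borrowed. Using a generalized Hölder inequality in place of independence in a Chernoff bound parallels the tail bounds for read-$k$ families [15]. Inequality (8) is the entropy form of Brascamp–Lieb, due to Carlen and Cordero-Erausquin [16]. The change of measure in §6.3 is the standard lower-bound method of large deviations.

## 8 Discussion

The upper bounds apply even when an excellent direction exists. The vertices of a regular simplex, for example, have a direction of skew $3-o(1)$. Still, exploration needs exponentially many draws in $d$ to reach any fixed positive skew.

Success in finding skew also need not expose the minority. On the event constructed in §5.2, the minority causes the skew but projects within $O(\sqrt\gamma)$ standard deviations of the mean. An inspection of the tails would miss it.

Our analysis covers uniform draws from the whole sphere. It does not cover the adaptive exploitation steps or the Focused Exploration method of [1]. The sharp results are asymptotic, and the constant $36$ in Theorem 5 is too large to be informative in small dimensions. We have no closed form for $I(\gamma)$.

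## 9 Conclusion

We determined how likely a uniformly random direction can be to show a given skew, as the effective rank $r$ grows. For small $\gamma$ with $\gamma^3r$ bounded away from zero, the answer is a Gaussian tail in $\sqrt{\gamma^3r}$, attained by a single minority cluster. For fixed $\gamma$, its exponential rate is $I(\gamma)$. The extremal dataset depends on $\gamma$, so the sharp constant for the expected skew in Corollary 7(a) remains open.
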